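# Uniform Compressive Sensing of Local Geometric Objects, with Optimal Trade-offs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gardiner, Gupta, Indyk, Price, Rachlin and Yu locate half of $k$ distinguishable objects in a noisy $N$-pixel image, with probability $3/4$, from $O(k\log_k N)$ random binary measurements. We show that one fixed binary matrix with $O(k\log_k N)$ rows serves all such images and all admissible noise vectors at once. Its decoder, an exhaustive search, lists at most $4k$ grid cells. For any fixed $\beta>0$ and a sufficiently small noise constant, the list misses at most $\beta k$ of the objects not cut by the grid. The matrix has $O(\log N)$ ones per column, which is optimal at this number of rows for $k\le N^{1-\varepsilon}$.

We also treat objects that are only partly distinguishable, or identical. For $k\le N^{1-\varepsilon}$, we determine the order of the number of binary measurements in terms of brightness, distinguishability and column sparsity, over the parameter range stated below. Uniform recovery attains this number with an additional $O(\log N)$ ones per column. Randomized recovery attains it in time polynomial in $k$ and $\log N$. Throughout, objects have constant size and features are linear.

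## BACKGROUND

### 1. Field

This paper concerns locating small objects in an image from nonadaptive sums of pixels. The costs are the number of sums and the *column sparsity*, the largest number of sums in which one pixel takes part. A *randomized* scheme must succeed with good probability on each fixed input. A *uniform* scheme uses one matrix for all inputs, including those chosen with knowledge of the matrix.

### 2. Description of Background

Sparse recovery with a constant approximation factor takes $\Theta(k\log(N/k))$ measurements [3, 4]. Theorem 15 of Gardiner et al. [1], also published by Gupta, Indyk, Price and Rachlin [2], goes below this bound when the objects have pairwise separated feature vectors. For $k\ge C\log N$, it uses $O(k\log_kN)$ binary rows with column sparsity $O(\log_kN)$. It finds $k/2$ objects with probability $3/4$, in time $O(k^3\log_k^3N)$ [2]. Its proof needs the image to be independent of the matrix, and it needs the objects to look different.

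Other results at this measurement rate have different guarantees.

- Binary matrices with $O(k\log_kN)$ rows can determine all exactly sparse vectors [5]. That statement does not allow noise or give sparse columns.
- Hahn-Klimroth and Müller [6] efficiently decode noiseless random signals over a fixed alphabet from $O(k)$ pooled sums when $k=N^\theta$.
- Price and Woodruff [7] show that a large approximation factor reduces the number of real linear measurements needed for randomized recovery.

Distinctness of the nonzero values has also been used to speed up expander decoding [8]. Nachin [9] bounded the column sparsity of general sparse recovery from below, and one aim of [1, 2] was to avoid that bound. We know of no earlier uniform guarantee at rate $O(k\log_kN)$ for their class of noisy images.

## SUMMARY

We describe an image by two parameters, made precise in Definition 1. The objects are at least $\sigma$ times brighter than the noise scale, and each resembles at most $k/L$ objects. Thus $L=1$ allows identical objects. A third parameter $\Delta$ controls column sparsity. For
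$$2\le\sigma\le k,\qquad 1\le L\le\sigma,\qquad \Delta\ge2,$$
put
$$R=\min(\sigma,L\Delta).$$
The following binary schemes miss at most $\beta k$ objects among those not cut by the grid.

| Guarantee | Rows | Column sparsity | Decoding time |
|---|---|---|---|
| Uniform (Theorem 7) | $O(k\log_RN)$ | $O(\Delta\log_RN+\log N)$ | $N^{O(k)}$ |
| Probability $9/10$ (Theorem 13) | $O(k\log_RN)$ | $O(\Delta\log_RN)$ | $kR\log^{O(1)}N$ |

For $k\le N^{1-\varepsilon}$, both row counts are optimal at the stated column sparsity, and the term $\log N$ in the first line is necessary (Theorem 15).

The images of [1] allow $L=\sigma=k^{\Omega(1)}$, after a few dim objects are set aside. With $\Delta=2$, the first line then gives the uniform result in the abstract. The second line implies Theorem 15 of [1] for every $k\ge2$, with any constant fraction below one in place of one half (Corollary 16).

The uniform scheme never isolates an object in a bucket. In its sparsest form, a row adds a logarithmic number of objects, and distinguishability makes this sum unlikely to lie near any prescribed value. Over all rows, the resulting probability is small enough for a union bound over all images.

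## DETAILED DESCRIPTION

### 1. Class of Images

We recall the model of [1]. The image $x$ consists of $k$ objects, each in a $w\times w$ box, at positions at least $w'\ge w$ apart in the maximum norm. We measure $x+\mu$, where $\mu$ is noise. A grid divides the image into $w'\times w'$ cells. A linear map $F$ sends the contents of a cell to a feature vector in $(\mathbb R^d,\|\cdot\|)$. Write
$$X_c=F(x_c),\qquad E_c=F(\mu_c).$$
It is assumed in [1] that $\sum_c\|E_c\|<\gamma kT$ for a small constant $\gamma$. It is also assumed that the feature vectors of whole objects are more than $T$ apart from each other and from zero. We work with a larger class.

**Definition 1.** A *$(k,\sigma,L)$-scene* consists of $X$, $E$ and a set $S$ of *target* cells such that:

1. At most $k$ cells are *occupied*, meaning $X_c\ne0$.
2. $\sum_c\|E_c\|\le\gamma kT$.
3. $\|X_c\|\ge\sigma T$ for all $c\in S$.
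4. For each $c\in S$, at most $k/L$ cells $c'\in S$, including $c$, satisfy $\|X_c-X_{c'}\|\le T$.

Occupied cells outside $S$ are unrestricted. They may hold dim objects or pieces of objects cut by the grid.

**Definition 2.** A decoder *succeeds* if it outputs a set $D$ of at most $k$ cells with $|S\setminus D|\le\beta k$.

### 2. Conventions and a Code Construction

The numbers $w'$, $d$ and $\beta\in(0,1/2]$ are constants. We choose large constants $R_0,g_0$, and then a small constant $\gamma\le\beta/8$. The decoder knows all parameters. Arithmetic, rounding and evaluation of the norm have unit cost, and $\log$ has base two. Choosing an Auerbach basis, we may assume
$$\|v\|_\infty\le\|v\|\le d\|v\|_\infty .$$

Adding empty cells, we index the cells by $[N]$ and assume that $N$ is large. We construct binary matrices $A$ acting on cells. Summing cells pixel by pixel multiplies the number of rows by $w'^2$ and preserves column sparsity. Applying $F$ to these sums gives $y=A(X+E)$.

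**Lemma 3.** There is an absolute constant $\delta\in(0,1/2)$ with the following property. For each power of two $2\le Q\le N$, there is a code $\mathrm{Enc}:[N]\to\{0,\dots,Q-1\}^s$, with $s=O(\log_QN)$, that corrects $\delta s$ symbol errors in time $\log^{O(1)}N$.

*Proof.* Take a constant-rate binary code that corrects a constant fraction of errors in polynomial time [10]. Cut its words into blocks of $\log Q$ bits. A fraction $\delta$ of wrong blocks gives a fraction at most $2\delta$ of wrong bits. ∎

### 3. A Single Matrix for All Images

Suppose first that $R\ge R_0$. For a large constant $C$, set
$$\lambda=\begin{cases}\ln R&\text{if }L\ge\sqrt R,\\ \sqrt R&\text{otherwise,}\end{cases}\qquad p=\frac{\lambda}{\beta k},\qquad m=\lceil Ck\log_RN\rceil .$$
Since $R\le k$, we have $p\le1/2$. Draw an $m\times N$ matrix $A$ with independent Bernoulli$(p)$ entries. We will show that some outcome works for every scene. Recovery has two steps.

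1. For each set of $k$ cells, use linear programming to minimize $\sum_i\|(y-A\tilde X)_i\|_\infty$ over $\tilde X$ supported on that set.
2. Output a set $D$ for which this minimum is smallest.

#### Analysis

The difference $X-\tilde X$ agrees with $X$ on every missed target. This motivates the next definition.

**Definition 4.** A vector $V\in(\mathbb R^d)^N$ is *exposed* if it has at most $2k$ nonzero cells and some set $Y$ of more than $\beta k$ cells satisfies conditions 3 and 4 of Definition 1, with $V,Y$ in place of $X,S$. A row $a$ is *quiet* for $V$ if $\|\sum_ca_cV_c\|_\infty\le\lambda T$.

**Lemma 5.** A random row is quiet for a fixed exposed $V$ with probability at most $\rho=R^{-1/5}$.

*Proof.* Condition on the entries outside $Y$. The row is quiet exactly when $\sum_{c\in Y}a_cV_c$ lies in a fixed cube of side $2\lambda T$.

Suppose $L\ge\sqrt R$. Any such cube is covered by $\lceil2d\lambda\rceil^d$ cubes of side $T/d$. Each small cube has diameter at most $T$ in $\|\cdot\|$, so it contains $V_c$ for at most $k/L$ cells $c\in Y$.

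Let $j$ be the number of cells of $Y$ selected by the row. Then $\Pr[j=0]\le e^{-\lambda}$, and Markov's inequality gives $\Pr[j>|Y|/2]\le2p$. Given any other value of $j$, order the selected cells randomly and reveal all but the last. The last is uniform among at least $\beta k/2$ cells. The probability of a quiet row is therefore at most
$$\frac1R+\frac{2\ln R}{\beta R}+\frac{2\lceil2d\ln R\rceil^d}{\beta\sqrt R}\le\rho .$$

Suppose $L<\sqrt R$. There is one coordinate in which at least $\beta k/d$ of the vectors $V_c$, $c\in Y$, have magnitude at least $\sigma T/d$. This exceeds $2\lambda T$, because $\sigma\ge R$. Generate the row on these cells by retaining each with probability $2p$, and then selecting each retained cell with probability $1/2$. By Chernoff's bound, at least $\lambda/d$ are retained, except with probability $e^{-\lambda/(4d)}$.

Now use Erdős's Littlewood–Offord inequality [11]. For $j$ reals of magnitude at least $a$, a uniformly random subset sum lies in a given interval of length less than $a$ with probability at most $j^{-1/2}$. This gives the bound $e^{-\lambda/(4d)}+\sqrt{d/\lambda}\le\rho$. ∎

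Exposed vectors have unbounded entries, so we count patterns of quiet rows instead of using a net. The method is the double sampling of Vapnik and Chervonenkis [12], with a long second sample as in [13].

**Lemma 6.** With probability at least $3/4$, every exposed vector has fewer than $m/2$ quiet rows in $A$.

*Proof.* Let $\pi$ be the probability that the assertion fails. Extend $A$ to $n=\lceil m/\rho\rceil$ independent rows. Let $\mathcal B$ be the event that some exposed vector has at least $m/2$ quiet rows among the first $m$, and at most $3m$ in total.

If the assertion fails, fix a witness $V$ depending only on $A$. By Lemma 5, the expected number of new rows quiet for $V$ is at most $m$. Markov's inequality gives $\Pr[\mathcal B]\ge\pi/2$.

Now fix the $n$ rows and put them in random order. For $V$ supported on a given set of at most $2k$ cells, the set of quiet rows is determined by $2dn$ affine inequalities in at most $2dk$ variables. By the standard bound for arrangements of half-spaces, there are at most
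$$\sum_{i\le2dk}\binom{2dn}{i}\le(en/k)^{2dk}\le(2e/\rho)^{2dk}e^{2dm}$$
such sets. The last step uses $n\le2m/\rho$ and $(m/k)^k\le e^m$.

A fixed set of at most $3m$ rows fills at least half of the first $m$ positions with probability at most $2^m(3m/n)^{m/2}\le2^m(3\rho)^{m/2}$. Summing over supports and sets gives
$$\pi\le2N^{2k}(2e/\rho)^{2dk}\left(2e^{2d}\sqrt{3\rho}\right)^m\le N^{O(k)}R^{-m/20}.$$
The constant in $O(k)$ does not depend on $C$. Hence $\pi\le1/4$ for large $C$. ∎

**Theorem 7.** There is a binary matrix with $O(k\log_RN)$ rows and column sparsity $O(\Delta\log_RN+\log N)$, together with a decoder running in time $N^{O(k)}$, that succeeds on every $(k,\sigma,L)$-scene.

*Proof.* Let $R\ge R_0$. Since $pm\ge C\ln N$, Chernoff's bound shows that all columns have at most $2pm$ ones with probability at least $3/4$. Fix a matrix with this property and that of Lemma 6. Its column sparsity is $O(\lambda\log_RN)$. This is $O(\log N)$ when $L\ge\sqrt R$, and otherwise $\lambda=\sqrt R\le\Delta$.

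Take any scene, let $\tilde X$ be the best fit, and put $V=X-\tilde X$. Since $X$ is itself a candidate,
$$\sum_i\|(AV)_i\|_\infty\le2\sum_i\|(AE)_i\|_\infty\le4pm\gamma kT\le m\lambda T/2 .$$
So at least $m/2$ rows are quiet, and $V$ is not exposed. As $V=X$ on $S\setminus D$, it follows that $|S\setminus D|\le\beta k$.

For $R<R_0$, use [3]. It gives a binary matrix with $O(k\log N)$ rows and column sparsity $O(\log N)$. From its measurements, linear programming recovers every real vector with $\ell_1$ error at most a constant times the best $k$-term error. Applied to each feature coordinate, it gives $\sum_c\|\hat X_c-X_c\|=O(\gamma kT)$.

The cells with $\|\hat X_c\|\ge T$ then include all but $O(\gamma k)$ targets, and only $O(\gamma k)$ unoccupied cells. Truncating this list to $k$ cells succeeds for small $\gamma$. ∎

### 4. Random Matrices with Fast Recovery

We give two constructions. Both assign each cell a random name and read the codeword of its address symbol by symbol, a device used for heavy hitters in [14].

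#### Objects of Many Kinds

Assume $R\ge R_0$ and $L\ge\sqrt R$. Here we match buckets by their feature vectors, as in [1], but only within short stretches of a table.

Choose powers of two $Q\in(\sqrt L/2,\sqrt L]$ and $q\in[k/\gamma,2k/\gamma)$. Take the code of Lemma 3 with $Q$ symbols. Give the cells uniform, pairwise independent names $\nu(c)\in[q]$.

One table sums the cells of each name $a$; call this sum $v_a$. For each $j\in[s]$, choose an independent uniformly random map $H_j:[q]\to\mathbb Z_q$. Table $j$ places cell $c$ in bucket $H_j(\nu(c))+\mathrm{Enc}_j(c)$. There are $q(s+1)$ rows and $s+1$ ones per column. Recovery proceeds as follows.

1. Keep the names $a$ with $\|v_a\|\ge T$.
2. For each kept name and each $j$, choose the offset $t\in\{0,\dots,Q-1\}$ for which bucket $H_j(a)+t$ has value nearest to $v_a$.
3. Decode each word of offsets, and truncate the resulting list to $k$ cells.

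**Lemma 8.** This scheme succeeds on each scene with probability at least $9/10$.

*Proof.* Call a target $c$ *clean* if no other occupied cell has its name, and the noise norms of the cells with that name sum to at most $T/8$. The probability that $c$ is not clean is at most $k/q+8\|E_c\|/T+8\gamma k/q$. So the expected number of unclean targets is $O(\gamma k)$.

Fix the names, a clean target $c$ with name $a$, and an index $j$. The name $a$ is kept. Let $W$ be table $j$ with all cells named $a$ removed; it is independent of $H_j(a)$. Consider two events:

- $W$ has norm greater than $T/8$ at the correct offset.
- $W$ is within $T/2$ of $X_c$ at some other offset.

If neither occurs, the correct bucket is within $T/4$ of $v_a$, and the other inspected buckets are more than $3T/8$ away. The correct symbol is then chosen.

The first event has probability at most $(k+8\gamma k)/q=O(\gamma)$. For the second, let $n_c$ count the buckets of the full table within $T/2$ of $X_c$. The full table differs from $W$ in at most $Q$ buckets, so the second event has probability at most $Q(\mathbb En_c+Q)/q$.

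A bucket is within $T/2$ of at most $k/L$ targets, so $\sum_cn_c\le qk/L$. The probabilities of the second event thus sum to at most
$$Qk/L+kQ^2/q\le k/\sqrt L+\gamma k .$$

By Markov's inequality, the expected number of clean targets with more than $\delta s$ wrong symbols is $O(\gamma+L^{-1/2})k$. At most $k+\gamma k$ names are kept, so truncation loses at most $\gamma k$ more. A second use of Markov's inequality finishes the proof. ∎

#### A Small Matrix with Unequal Columns

When the objects look alike, we give the columns different densities. This has the effect of scaling the objects by different factors. Fletcher, Rangan and Goyal [15] showed that exponentially shaped amplitudes help greedy recovery. Here the shaping is done with entries in $\{0,\pm1\}$.

Let $g\ge g_0$ and $M=C_0g$, where $C_0$ is a large absolute constant chosen before $g_0$. Put
$$J=\lfloor(\log g)/20\rfloor,\qquad h=\lceil4g/J\rceil,\qquad\Lambda=6\sqrt{M\ln g}.$$
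Define an $M\times g^4$ matrix $B$ with independent columns $b_i$. Column $i$ draws a uniform level $\ell_i\in\{0,\dots,J-1\}$. Its entries are independently nonzero with probability $4^{-\ell_i}$, with independent uniform signs.

Let $\bar B$ have columns $\bar b_i=2^{\ell_i}b_i$. Given the levels, its entries have variance one, magnitude at most $g^{1/20}$, and fourth moment at most $g^{1/10}$. Bernstein's inequality gives
$$\Pr[|\langle\bar b_i,\varphi\rangle|>\Lambda]\le2g^{-12},\qquad\Pr[|\langle\bar b_i,\bar b_{i'}\rangle|>\Lambda]\le2g^{-12}\tag{1}$$
for fixed $\varphi\in[-1,1]^M$ and $i\ne i'$.

Fix $z\in\mathbb R^{g^4}$ with support $U$ of size at most $2g$. Put $u_i=2^{-\ell_i}z_i$, so that $Bz=\bar Bu$. Write $\|v\|_{(h)}$ for the sum of the $h$ largest magnitudes in $v$.

**Lemma 9.** With probability at least $1-g^{-2}$, every $I\subseteq U$ satisfies $\|u_I\|_1\le4\|u_I\|_{(h)}$.

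*Proof.* Each $|u_i|$ falls in a given interval $[2^a,2^{a+1})$, $a\in\mathbb Z$, with probability at most $1/J$, independently. At most $2gJ$ such intervals can be hit. By Chernoff's bound, each receives at most $h$ values, except with probability $2gJe^{-2g/(3J)}$.

In that case the sorted magnitudes in any $u_I$ fall by a factor of at least two every $2h$ places. Sum the geometric series. ∎

**Lemma 10.** With probability at least $1-g^{-2}$, every $v$ supported on $U$ satisfies
$$\|\bar Bv\|_1\ge\frac{M\|v\|_{(h)}}{768\sqrt h}.$$

*Proof.* Condition on the levels. We first use the small-ball method [16]. Let $t=\lceil g^{1/10}\rceil$. Clip the magnitudes of $v$ at the $t$-th largest, call the result $v'$, and put $\tau=\|v'\|_2$. Then $t\|v'\|_\infty^2\le\tau^2$, and
$$\|v\|_{(h)}\le t\|v\|_\infty+\sqrt h\,\tau .\tag{2}$$

For a row $\xi$ of $\bar B$, the variable $\sum_i(v'_i\xi_i)^2$ has mean $\tau^2$ and second moment at most $2\tau^4$. By the Paley–Zygmund inequality, it is at least $\tau^2/2$ with probability at least $1/8$. Given the magnitudes $|\xi_i|$, the same inequality applied to the signs gives $\langle v,\xi\rangle^2\ge\frac12\sum_i(v_i\xi_i)^2$ with probability at least $1/12$. Thus
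$$\Pr[|\langle v,\xi\rangle|\ge\tau/2]\ge1/96 .$$

These events are unions of two half-spaces in $\mathbb R^U$, a class of VC dimension $O(g)$. By the uniform convergence theorem [12], for large $C_0$ all their empirical frequencies are within $1/192$ of their probabilities, except with probability $e^{-\Omega(M)}$. Hence $\|\bar Bv\|_1\ge M\tau/384$ for all $v$. By (2), this proves the claim when $t\|v\|_\infty\le\sqrt h\,\tau$.

Otherwise, $\|v\|_{(h)}\le2t\|v\|_\infty$ and
$$\|v\|_1\le t\|v\|_\infty+\sqrt{2g}\,\tau\le t(1+\sqrt J)\|v\|_\infty .$$
By (1) and Chernoff's bound, except with probability $O(g^{-10})$, the columns $\bar b_i$, $i\in U$, have squared norms at least $M/2$ and pairwise inner products at most $\Lambda$ in magnitude. Choose $i$ with $|v_i|$ largest. Then
$$g^{1/20}\|\bar Bv\|_1\ge|\langle\bar b_i,\bar Bv\rangle|\ge\frac M2\|v\|_\infty-\Lambda\|v\|_1\ge\frac M4\|v\|_\infty .$$
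Since $8tg^{1/20}\le\sqrt h$ for large $g$, the claim follows. ∎

Suppose we receive $B(z+e)$, where $\|e\|_1\le\eta$ for a known $\eta>0$. Set $\theta=g^3\eta$ and decode as follows.

1. Draw $\omega$ uniformly from $[0,1)^M$. Round coordinatewise to $\tilde y=\theta\lfloor B(z+e)/\theta+\omega\rfloor$, and set $K=\emptyset$.
2. By a deterministic rule, find $\varphi\in[-1,1]^M$ orthogonal to the columns in $K$ that maximizes $r=\langle\varphi,\tilde y\rangle$.
3. If $r\le3M\theta$ or $|K|=2g$, output a vector $\hat z$ supported on $K$ that minimizes $\|\tilde y-B\hat z\|_1$. Otherwise add to $K$ an index $i\notin K$ maximizing $|\langle\varphi,\bar b_i\rangle|$, and return to Step 2.

By duality, $r$ is the $\ell_1$ distance from $\tilde y$ to the span of the columns in $K$. The linear programs have constraint matrices over $\{0,\pm1\}$, so Tardos's algorithm [17] solves them in $g^{O(1)}$ operations.

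**Lemma 11.** With probability at least $1-1/g$, we have $\|\hat z-z\|_\infty\le g^4\eta$.

*Proof.* The noise changes $\tilde y$ with probability at most $M\eta/\theta=C_0g^{-2}$. So it suffices to analyze $e=0$, where $\|\tilde y-Bz\|_1\le M\theta$.

Following Tropp and Gilbert [18], consider an auxiliary run that chooses indices only from $U$. It is independent of the columns outside $U$. By (1), except with probability $O(g^{-7})$, every $\varphi$ in this run satisfies $|\langle\varphi,\bar b_i\rangle|\le\Lambda$ for all $i\notin U$. Assume this and the conclusions of Lemmas 9 and 10.

Consider a step with $r>3M\theta$; necessarily $K\ne U$. Let $r_0$ be the $\ell_1$ distance from $Bz$ to the span of the columns in $K$. Then
$$\sum_{i\in U\setminus K}u_i\langle\varphi,\bar b_i\rangle\ge r-M\theta\ge\frac{r+M\theta}2\ge\frac{r_0}2\ge\frac{M\|u_{U\setminus K}\|_1}{6144\sqrt h}.$$
So some $i\in U\setminus K$ has $|\langle\varphi,\bar b_i\rangle|\ge M/(6144\sqrt h)$. As $h\le100g/\ln g$, this exceeds $\Lambda$ for large $C_0$. The actual run therefore equals the auxiliary run.

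The run stops with $K\subseteq U$ and $r\le3M\theta$, because $K=U$ gives $r\le M\theta$. Hence $\|B(z-\hat z)\|_1\le4M\theta$. Lemma 10 now gives
$$\|z-\hat z\|_\infty\le3072\,g^{1/20}\sqrt h\,\theta\le g\theta .$$
The failure probabilities sum to less than $1/g$. ∎

#### Objects That May Be Identical

Let $g$ be the least power of two that is at least $\max(g_0,R^{c})$, for a small absolute constant $c\le1/6$. Let $G\ge1$ be the least power of two that is at least $k/g$. Give the cells uniform, pairwise independent names in $[G]\times[g^3]$. Call the two parts of a name its *group* and its *tag*. Take the code of Lemma 3 with $g$ symbols.

For each group and each $j\in[s]$, sum the cells of the group according to the pair $(\text{tag},\mathrm{Enc}_j(c))$. Measure the resulting vector of length $g^4$ with the positive and negative parts of $B$. Each cell enters a single coordinate of that vector, so the overall matrix is binary. It has $2GsM=O(k\log_RN)$ rows and column sparsity at most $sM=O(g\log_RN)$. Recovery proceeds as follows.

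1. Decode every group, index $j$ and feature coordinate by Lemma 11, with $\eta=\gamma g^2T$.
2. For each name and each $j$, choose the symbol whose estimated entry has the largest norm. Keep the name if this norm exceeds $\sigma T/2$ for a majority of $j$.
3. Discard any group with more than $2g$ kept names. Decode the remaining words and truncate the list to $k$ cells.

**Lemma 12.** This scheme succeeds on each scene with probability at least $9/10$.

*Proof.* Call a group *good* if:

- it has at most $2g$ occupied cells, and they have distinct tags;
- its noise norms sum to at most $\eta$;
- all $d$ decodings meet the bound of Lemma 11 for all but $\delta s$ indices $j$.

By Chebyshev's inequality, a count of colliding pairs, and Markov's inequality, the first two conditions fail with probability $O(1/g)$. Given names satisfying them, the third fails with probability at most $d/(\delta g)$.

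In a good group, for all but $\delta s$ indices $j$, every entry has error at most $d\gamma g^6T\le\sigma T/4$. This uses $g^6\le(2g_0)^6\sigma$ and the choice of $\gamma$. So every target of the group is decoded, and only names of occupied cells are kept.

Let $f$ be the number of bad groups, and let $n_b$ count the occupied cells in group $b$. Before truncation, the list has at most $k+2gf$ cells. The number of missed targets is therefore at most
$$4gf+\sum_b(n_b-2g)_+ .$$
If $G=1$, this is zero with probability $1-O(1/g)$. Otherwise $G\le2k/g$, and its expectation is at most $O(G)+\sum_b\mathrm{Var}(n_b)/g=O(k/g)$. Markov's inequality finishes the proof for large $g_0$. ∎

**Theorem 13.** There is a distribution on binary matrices with $O(k\log_RN)$ rows and column sparsity $O(\Delta\log_RN)$, together with a decoder running in time $kR\log^{O(1)}N$, that succeeds on each $(k,\sigma,L)$-scene with probability at least $9/10$.

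*Proof.* If $R\ge R_0$ and $L\ge\sqrt R$, use Lemma 8, where $s=O(\log_RN)$ and $Q\le R$. Otherwise $R$ is bounded or $\Delta>\sqrt R$. In both cases $g=O(\Delta)$, and we use Lemma 12. Its decoder takes time $kg^{O(1)}\log^{O(1)}N$, which is as claimed for small $c$. ∎

### 5. Lower Bounds

Fix $\varepsilon>0$, and let $k\le N^{1-\varepsilon}$ with $N$ large. We take $F$ to be the sum of the pixels in a cell, and $T=1$. The bounds apply to arbitrary binary matrices on pixels and to any constant $\gamma\in(0,1]$. They hold even if $\beta=1/2$ and the decoder may output $O(k)$ cells.

A *site* is the top-left pixel of a complete cell. There are $\Omega(N)$ sites.

**Lemma 14.** Let $P$ be a set of at least $N^{1-\varepsilon/2}$ sites. Suppose a randomized binary scheme with $m$ rows and column sparsity $\kappa$ succeeds with probability at least $3/4$ on each $(k,\sigma,L)$-scene whose image and noise are supported on $P$. Then
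$$m\log(3+9L\kappa k/m)=\Omega(k\log N)\quad\text{and}\quad m\log\sigma=\Omega(k\log N).\tag{3}$$
In particular, $\kappa=O(\Delta\log_RN+\log N)$ implies $m=\Omega(k\log_RN)$.

*Proof.* Choose $k$ disjoint blocks of $b=\lfloor|P|/k\rfloor$ sites. Put object $i$ at an independent uniform site of block $i$, with mass
$$\lceil\sigma\rceil+2a_i,\qquad a_i=\big\lceil i/\lfloor k/L\rfloor\big\rceil\le3L .$$
Each mass is at most $8\sigma$, and all $k$ objects qualify as targets. Call this random image $Z$.

A fixed list of $O(k)$ cells contains at least $j=\lceil k/2\rceil$ objects with probability at most $(O(k)/b)^j/j!\le(O(1)/b)^{k/2}$. By Fano's inequality, any output $D$ that succeeds with probability $3/4$ has
$$I(Z;D)=\Omega(k\log N).\tag{4}$$

First use no noise. Measurement $j$ equals $\lceil\sigma\rceil n_j+2n'_j$ for nonnegative integers with $\sum_jn_j\le\kappa k$ and $\sum_jn'_j\le3L\kappa k$. For a fixed matrix, there are at most $(e(1+3L\kappa k/m))^{2m}$ outcomes. Together with (4), this gives the first bound in (3).

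For the second, we superpose scales as in [4]. Let $H=\lceil16\sigma/\gamma\rceil$, and measure $\sum_{t=0}^{n-1}H^{-t}Z_t$, where the $Z_t$ are independent copies of $Z$. Given $Z_0,\dots,Z_{t-1}$, we can subtract their contributions and rescale. This leaves measurements of $Z_t$ plus noise of mass less than $8\sigma k/(H-1)\le\gamma k$.

By (4) and the chain rule, the measurements have entropy $\Omega(nk\log N)$ given the matrix. Each is a multiple of $H^{-(n-1)}$ in $[0,16\sigma k]$. Letting $n\to\infty$ gives $m\log H=\Omega(k\log N)$, and $\log H=O(\log\sigma)$.

For the last assertion, the second bound suffices when $R=\sigma$. When $R=L\Delta$, write $m=\vartheta k\log_RN$. We have $L\kappa=O(R^2\log_RN)$, so the first bound gives
$$\vartheta\log\big(3+O(R^2/\vartheta)\big)=\Omega(\log R).$$
Since $R\ge2$, this forces $\vartheta=\Omega(1)$. ∎

**Theorem 15.** In the setting of this section, the following hold for $(k,\sigma,L)$-scenes.

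(a) Every binary scheme with success probability at least $3/4$ and column sparsity $O(\Delta\log_RN+\log N)$ has $\Omega(k\log_RN)$ rows.

(b) Every uniform binary scheme with $O(k\log_RN)$ rows has column sparsity $\Omega(\log N)$.

*Proof.* Part (a) is Lemma 14. For (b), we confine the input to columns supported on a small set of rows, in the spirit of [9].

Suppose $m\le C_1k\log_RN$ and $\kappa\le c_1\log N$, where $c_1\le1$ is small. Lemma 14 gives a constant $c_2>0$ such that column sparsity at most $\log N$ requires at least $c_2k\log_RN$ rows, on any $P$ as in that lemma. Put
$$m'=\lfloor(c_2/2)k\log_RN\rfloor .$$
Since $k\log_RN\ge\log N$, we have $\kappa\le m'\le m$ for small $c_1$.

A uniformly random set of $m'$ rows contains all the ones of a given column with probability at least
$$\left(\frac{m'}{em}\right)^{\kappa}\ge\left(\frac{c_2}{4eC_1}\right)^{c_1\log N}\ge N^{-\varepsilon/3},$$
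again for small $c_1$. So some set of $m'$ rows contains all the ones of at least $N^{1-\varepsilon/2}$ sites. Let $P$ consist of these sites.

On scenes supported on $P$, all other measurements vanish. The scheme is uniform, so the chosen $m'$ rows suffice for all these scenes. This contradicts Lemma 14. ∎

### 6. Application to Distinguishable Objects

**Corollary 16.** Fix $\beta\in(0,1/2]$ and $a\in(0,1/d)$, and take the noise constant small enough. Consider the images of [1] with $k\ge2$ objects, on a fixed grid. Let $k'\in[k,4k]$ be a known bound on the number of occupied cells; $k'=4k$ is always valid.

From $O(k\log_kN)$ binary measurements, one can list at most $k'$ cells that include all but $\beta k$ of the cells containing a whole object. This can be done:

(a) for all images and noise vectors at once, by exhaustive search, with column sparsity $O(\log N)$;

(b) for each image and noise vector with probability $9/10$, in time $k^{1+a}\log^{O(1)}N$, with column sparsity $O(\log_kN)$.

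If $k\le N^{1-\varepsilon}$ and $F$ is the pixel sum, the number of rows is optimal, and so is the column sparsity in (a).

*Proof.* By the separation of positions, a cell containing a whole object meets no other object. The feature vectors of such cells are therefore more than $T$ apart. By volume, at most $(2\sigma+1)^d$ of them have norm below $\sigma T$.

For large $k$, take $L=\sigma=k^a$ and $\Delta=2$. Set aside these $o(k)$ dim cells and let the other cells with whole objects be the targets. Apply Theorems 7 and 13 with $k'$ and $\beta/8$. For bounded $k$, replace $T$ by $T/2$ and take $\sigma=2$, $L=1$.

For optimality, put $L=\sigma=k$ in Section 5. The images used there then have masses at least $2$ apart, so they belong to the class of [1]. The second bound in (3) and the proof of Theorem 15(b) apply. ∎

In [1], the grid is shifted at random and $\alpha=w/w'$ is a small constant. At most $16\alpha k$ objects are then cut, with probability at least $7/8$. Apply part (b) with $k'=\lfloor(1+48\alpha)k\rfloor$ and truncate the list to $k$ cells. With probability greater than $3/4$, it contains at least $(1-\beta-64\alpha)k$ whole objects. This implies Theorem 15 of [1].

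The uniform scheme can also cover objects cut by a given grid. If $w'\ge2w$, every object lies wholly in a cell of one of the four grids with offsets in $\{0,\lfloor w'/2\rfloor\}^2$. Suppose the noise bound holds on these four grids. Stacking their matrices gives one fixed matrix, and a list of $O(k)$ cells containing all but $4\beta k$ objects.

### 7. Conclusion

Randomness is not needed to locate distinguishable objects from $O(k\log_kN)$ binary measurements. For $k\le N^{1-\varepsilon}$, giving it up raises the column sparsity from $O(\log_kN)$ to $\Theta(\log N)$. Distinguishability is not needed either when $\sigma=k^{\Omega(1)}$, but (3) then forces column sparsity $k^{\Omega(1)}$ for identical objects.

The uniform decoder given here is exhaustive. We leave open whether its guarantee can be achieved in polynomial time.

## REFERENCES CITED

[1] B. Gardiner, R. Gupta, P. Indyk, E. Price, Y. Rachlin, C. Yu. Compressive sensing with local geometric features. US Patent 9,213,916 B2, 2015.

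[2] R. Gupta, P. Indyk, E. Price, Y. Rachlin. Compressive sensing with local geometric features. SoCG 2011; arXiv:1208.2447.

[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton 2008.

[4] K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. SODA 2010.

[5] N. Bshouty, H. Mazzawi. On parity check (0,1)-matrix over $\mathbb Z_p$. SODA 2011.

[6] M. Hahn-Klimroth, N. Müller. Near optimal efficient decoding from pooled data. arXiv:2108.04342.

[7] E. Price, D. Woodruff. Applications of the Shannon–Hartley theorem to data streams and sparse recovery. ISIT 2012.

[8] R. Mendoza-Smith, J. Tanner. Expander $\ell_0$-decoding. arXiv:1508.01256.

[9] M. Nachin. Lower bounds on the column sparsity of sparse recovery matrices. MIT, 2010.

[10] D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inform. Theory, 1996.

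[11] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.

[12] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[13] J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for $\varepsilon$-nets. Discrete Comput. Geom., 1992.

[14] K. G. Larsen, J. Nelson, H. Nguyễn, M. Thorup. Heavy hitters via cluster-preserving clustering. FOCS 2016.

[15] A. Fletcher, S. Rangan, V. Goyal. Ranked sparse signal support detection. arXiv:1110.6188.

[16] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not., 2015.

[17] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res., 1986.

[18] J. Tropp, A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. IEEE Trans. Inform. Theory, 2007.
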